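# Graded Crystals without Sharp Simplices: Delaunay Triangulations with Polynomial Shape Guarantees in Every Dimension

Claude

*Autonomous unpublished manuscript*

## Abstract

Delaunay-based regression is unreliable on nearly flat simplices, which hierarchical crystallization learning tries to avoid by triangulating representative points. When the spacing of these points must vary, the known shape guarantees deteriorate at least exponentially with the dimension $d$. We show that polynomial guarantees are possible. For every positive spacing function on $\mathbb R^d$ with Lipschitz constant at most $10^{-6}d^{-5/2}$, we give an explicit point set whose Delaunay simplices all have aspect ratio $O(d^2)$. Their circumscribed balls acquire no new point when enlarged by a factor $1+\Omega(d^{-3})$, whereas no Delaunay triangulation of $\mathbb R^d$ with bounded circumradii allows a factor above $1+8/(d+1)$. The simplex containing a target is found with $O(d^2)$ operations and $O(d)$ evaluations of the spacing function. At sufficiently fine scales, polynomial guarantees also hold on compact subsets of parallelizable Riemannian manifolds. Consequently, for any compactly supported density and all large $k$, there are at most $k$ representative points whose $k$-means cost is within a factor $1.43$ of the optimum and whose Delaunay simplices over the support have aspect ratio $O(d^3)$.

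**Keywords:** Crystallization, Delaunay triangulation, High dimensionality, Representative points, Slivers.

## 1. Introduction

The Delaunay triangulation gives nonparametric regression a geometric notion of neighborhood. Consider observations

$$y_i=\mu(x_i)+e_i,\qquad i=1,\dots,N,$$

with features $x_i\in\mathbb R^d$ and centered errors $e_i$. Delaunay interpolation estimates $\mu(z)$ from the simplex containing $z$ (Liu and Yin, 2020), and crystallization learning also uses the surrounding simplices (Gu and Yin, 2021). Shape matters in both methods, because a small error at a vertex of a flat simplex produces a large error in slope.

Gu and Yin (2025) observed that multimodal feature densities generate many sharp simplices. They proposed to triangulate $k$-means centers instead, and illustrated the improvement in the plane. However, $k$-means carries no shape guarantee. For a mixture of $k$ narrow bumps it essentially returns the bump locations, whatever their geometry. Moreover, from dimension three onward, even evenly spaced points can generate flat simplices, known as slivers (Cheng et al., 2000). Our goal is to determine whether representative points can follow a nonuniform density while keeping *every* Delaunay simplex well shaped in high dimension.

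Sliver removal has a long history. Li (2003) treated arbitrary dimension by randomized refinement. Boissonnat et al. (2013, 2014) developed a stability theory and a perturbation algorithm, and related methods cover anisotropic metrics and manifolds (Boissonnat et al., 2015, 2018). These arguments move each point away from all the degeneracies that it could create. There are exponentially many, and to our knowledge all the resulting guarantees decay at least exponentially in $d$. For example, the margin in the empty-ball property obtained by Boissonnat et al. (2014) is of the form $2^{-O(d^3)}$.

Structured point sets do better in special cases. The Coxeter triangulation $\tilde A_d$ has polynomial quality and relative margin of order $d^{-2}$, but its spacing is constant (Choudhary et al., 2020). Labelle (2006) obtained graded sliver-free Delaunay meshes from nested lattices in dimension three. Bisection (Maubach, 1995) and duals of cubical subdivisions (Edelsbrunner and Kerber, 2012) give graded triangulations in all dimensions, without guaranteeing the Delaunay property.

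We make three contributions. (i) We construct graded Delaunay triangulations whose shape and margin are polynomial in $d$, with a polynomial-time local search. A polynomial loss in the margin is shown to be unavoidable. (ii) We extend the guarantees, at fine scales, to arbitrary Riemannian metrics on parallelizable manifolds. (iii) We show that, for compactly supported densities and large $k$, these guarantees increase the $k$-means cost by at most 43%, in any dimension.

The setting differs from that of perturbation methods in one respect. We choose the points freely, and the ratio of their covering radius to their separation is polynomial in $d$ rather than constant.

Section 2 defines the shape measures. Section 3 constructs graded crystals, and Section 4 fits them to a data set. Section 5 gives the asymptotic results, and Section 6 discusses what remains open. Proofs are in the appendices.

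## 2. Shape of Delaunay Simplices

Throughout, $d\ge2$, $\|\cdot\|$ is the Euclidean norm, and $c,C$ denote positive absolute constants. The elements of a locally finite set $P\subset\mathbb R^d$ are called sites. The Delaunay cells are the convex hulls of the sets of sites nearest to some point $z$. If $\operatorname{dist}(z,P)\le\text{const}+\|z\|/2$, the Voronoi cells are bounded and the Delaunay cells tile $\mathbb R^d$.

Consider a Delaunay $d$-simplex with circumcenter $z$ and circumradius $R$. Its **aspect ratio** is $R$ divided by its smallest altitude. It has **protection** $\gamma$ if every other site is at distance at least $(1+\gamma)R$ from $z$. This is a relative form of the notion of Boissonnat et al. (2013). We control both quantities through one condition.

**Definition 1 (Regularity).** *Let $0<\tau,\theta\le1$ and $a>0$, and put*

$$\operatorname{Near}(z)=\{p\in P:\|p-z\|^2\le\operatorname{dist}(z,P)^2+\tau a^2\}.$$

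*The set $P$ is $(\tau,\theta)$-regular at $z$ on scale $a$ if $\operatorname{dist}(z,P)\le2\sqrt d\,a$ and*

$$\Big\|\sum_{p\in\operatorname{Near}(z)}b_p\,p\Big\|\ge\theta a\max_p|b_p|\qquad\text{whenever }\sum_pb_p=0.\tag{1}$$

Condition (1) says that each point of $\operatorname{Near}(z)$ is at least $\theta a$ from the affine hull of the others. In particular, this set has at most $d+1$ points. If $z$ is the circumcenter of a full-dimensional Delaunay cell, that cell is therefore a simplex with vertex set $\operatorname{Near}(z)$, and

$$\text{aspect ratio}\le\frac{2\sqrt d}{\theta},\qquad\text{protection}\ge\sqrt{1+\frac{\tau}{4d}}-1\ge\frac{\tau}{10d}.\tag{2}$$

Regularity survives small displacements.

**Lemma 1.** *Let $P$ be $(\tau,\theta)$-regular at $0$ on scale $1$, with $\operatorname{dist}(0,P)\le1.5\sqrt d$. Move each site within distance $4\sqrt d$ of $0$ by at most $\min\{\tau/(40\sqrt d),\theta/(4d)\}$. Replace the remaining sites by any locally finite set outside the ball of radius $3\sqrt d$. The new set is $(\tau/2,\theta/2)$-regular at $0$ on scale $1$.*

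Dimension-free protection is impossible, even with constant spacing.

**Proposition 1.** *If a Delaunay triangulation of $\mathbb R^d$ has bounded circumradii and all its $d$-simplices have protection $\gamma$, then $\gamma\le8/(d+1)$.*

## 3. Graded Crystals

### 3.1 Fibered Sets

Write $\Sigma x$ for the sum of the coordinates of $x$, and $|x|^2$ for the sum of their squares. Fix

$$0<\varepsilon\le\frac1{100d},\qquad\delta=\frac{\varepsilon}{200},\qquad\kappa=\frac{\varepsilon}{1-\varepsilon}.$$

We use slightly oblique coordinates, in which the Euclidean norm is

$$\|x\|^2=|x|^2-\varepsilon(\Sigma x)^2.$$

Thus $0.99|x|^2\le\|x\|^2\le|x|^2$. This is the diagonal distortion used by Edelsbrunner and Kerber (2012). It makes the triangulation of $\mathbb Z^d$ by increasing chains (Freudenthal, 1942) a Delaunay triangulation.

Call one coordinate vertical and write $x=(y,v)\in\mathbb R^{d-1}\times\mathbb R$. Completing the square gives

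$$\|x\|^2=|y|^2-\kappa(\Sigma y)^2+(1-\varepsilon)(v-\kappa\Sigma y)^2.\tag{3}$$

We call $v-\kappa\Sigma y$ the *height* of $x$. The main idea is to allow irregularity in only one direction at any location.

**Definition 2 (Fibered sets).** *Let $G=\prod_{i<d}g_i\mathbb Z$ with $g_i\in\{1,2\}$. A fibered set is a union of lines of sites, $\bigcup_{n\in G}\{n\}\times X_n$, where each $X_n\subset\mathbb R$ is unbounded in both directions and has gaps of length at least $\delta$. We use two types.*

- ***Type A.*** *There are a discrete set $X$, unbounded in both directions with gaps at most $2$, and numbers $a\ge8d\varepsilon$ and $b$, with the following properties. Every $X_n$ is within Hausdorff distance $2\delta$ of $X$, and the midpoint of every gap of $X_n$ is within $2\delta$ of $b+a\mathbb Z$.*
- ***Type B.*** *We have $G=\mathbb Z^{d-1}$, all gaps are at most $\sqrt\varepsilon/4$, and the heights of the sites on line $n$ lie in $(\delta/d)(\Sigma n+2d\mathbb Z)$.*

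In type A the lines are almost identical. In type B they may be unrelated, but they are densely filled.

**Lemma 2.** *Put $\nu=\delta$ for type A and $\nu=\delta/d$ for type B. A fibered set $P$ of either type is $(\delta\nu/4,\ \delta/(5\sqrt d))$-regular at every $z$ on scale $1$, and $\operatorname{dist}(z,P)\le1.1\sqrt d$.*

*Moreover, the lines meeting $\operatorname{Near}(z)$ form a coordinatewise increasing chain of vertices of one cell of $G$. Each of them carries one point of $\operatorname{Near}(z)$, except that one line may carry two consecutive sites.*

The basic example is a *splitting pattern*,

$$X_n=2a\mathbb Z\ \cup\ \{2al+s_{n,l}:\ l\in\mathbb Z,\ s_{n,l}\ge\delta\},\tag{4}$$

where $8d\varepsilon\le a\le1$ and all $s_{n,l}\in[0,a]$ are within $\delta$ of a common $s_0\in[0,a]$. It has type A with $X=2a\mathbb Z\cup(2a\mathbb Z+s_0)$ and $b=s_0/2$, because a site can be omitted only if $s_0<2\delta$. A new layer of sites may therefore begin along a completely irregular boundary, provided that it begins close to an existing layer.

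### 3.2 Crystal Growth with Variable Spacing

Let $h:\mathbb R^d\to(0,\infty)$ be the desired spacing, and take $\varepsilon=1/(100d)$. As in cyclic bisection (Maubach, 1995), we refine one coordinate at a time. For an integer $r=dj+i$ with $j\in\mathbb Z$ and $1\le i\le d$, put

$$a_r=2^{-j-1},\qquad\Lambda_r=(a_r\mathbb Z)^i\times(2a_r\mathbb Z)^{d-i}.$$

A point has *rank* $r$ if it lies in $\Lambda_r\setminus\Lambda_{r-1}=\Lambda_{r-1}+a_r\mathbf e_i$, where $\mathbf e_i$ is the $i$th coordinate vector.

Write $[x]_0^1=\min\{1,\max\{0,x\}\}$ and $\lambda(x)=-d\log_2h(x)$. For $w$ of rank $r$, define

$$s(w)=\big[2(\lambda(w)-r+1)\big]_0^1,\qquad p(w)=w-(1-s(w))\,a_r\mathbf e_i.\tag{5}$$

The **graded crystal** is

$$P_h=\{0\}\cup\{p(w):s(w)\ge\delta\}.$$

As $h$ decreases, each new layer appears beside an old one and slides to the middle of its gap. The next coordinate is refined only after the layer has come to rest. The local density of sites stays between $h^{-d}/2$ and $3h^{-d}$, in the sense made precise in Appendix C.

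**Theorem 1.** *Let $h>0$ have Lipschitz constant at most $10^{-6}d^{-5/2}$.*

*(i) The set $P_h$ is locally finite and $(cd^{-2},cd^{-3/2})$-regular at every $z$ on scale $h(z)$. Its Delaunay triangulation is unique, and every $d$-simplex has aspect ratio at most $Cd^2$ and protection at least $cd^{-3}$.*

*(ii) The same holds after each site $p$ is moved by at most $cd^{-5/2}h(p)$.*

*(iii) Algorithm 1 finds a Delaunay simplex of $P_h$ containing a given point. It uses $O(d)$ evaluations of $h$ and $O(d^2)$ real operations, including floors and logarithms.*

A 1-Lipschitz spacing function is covered after multiplication by $10^{-6}d^{-5/2}$. By (ii), the sites may be replaced by observed feature points wherever the sample is sufficiently dense.

### 3.3 Search for the Containing Simplex

The crystal never has to be stored, because (5) generates the required sites on demand.

> **Algorithm 1** Search in a graded crystal
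>
> **Input:** Spacing function $h$ and target point $z$.
>
> 1. Find $r=dj+i$ with $\lambda(z)\in(r-\frac54,r-\frac14]$. Take $a_r$ as the unit of length and coordinate $i$ as vertical. Write $\Lambda_{r-1}=G\times2\mathbb Z$ and $z=(y,v)$.
> 2. Sort the fractional parts of the numbers $y_l/g_l$ to obtain a chain $n_0<\dots<n_{d-1}$, in one cell of $G$, whose convex hull contains $y$.
> 3. On these $d$ lines, list the sites whose vertical coordinates are within $6$ of $v$.
> 4. For every gap with both endpoints within $3$ of $v$, form a simplex. Its vertices are the two endpoints and, on each other line, the site nearest in height to their midpoint.
>
> **Output:** One of these simplices that contains $z$.

## 4. Hierarchical Triangulation of a Data Set

The spacing can be read off from the data, and the data points can themselves be made vertices. This is the classical mesh generation problem for point sets (Bern et al., 1994; Ruppert, 1995). Any pattern of clusters and gaps is allowed.

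**Corollary 1.** *Let $\mathbb X$ consist of $N\ge2$ points in the unit ball, at mutual distances at least $1/\Delta$, where $\Delta\ge2$. There is a locally finite set $P\supset\mathbb X$ whose Delaunay triangulation covers $\mathbb R^d$ and has aspect ratios at most $Cd^2$ and protection at least $cd^{-3}$. The simplices meeting the unit ball have at most $d^{Cd}N\log\Delta$ vertices in total.*

Shape translates directly into stability of the regression estimate. Suppose that $\nabla\mu$ is $L$-Lipschitz and that $\mu$ is known within $e$ at the vertices of a simplex from Theorem 1 with circumcenter $z$. On this simplex the affine interpolant $\hat\mu$ satisfies

$$\|\nabla\hat\mu-\nabla\mu\|\le C\big\{d^{7/2}Lh(z)+d^{5/2}e/h(z)\big\}.$$

To see this, subtract the tangent plane of $\mu$ at the point considered. The remaining vertex values are at most $8dLh(z)^2+e$ in absolute value. Each of the $d+1$ barycentric coordinates has gradient of norm at most $Cd^{3/2}/h(z)$.

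## 5. Asymptotic Theory

The crystal of Section 3 has fixed axes. If the metric is anisotropic and varies with location, the axes must turn, and in general no single coordinate system follows them. We handle this by joining grids along thin walls of type B.

A manifold is parallelizable if its tangent bundle is trivial. Examples are open subsets of $\mathbb R^d$, tori and Lie groups, each with an arbitrary Riemannian metric. Regularity at $z$ is understood in normal coordinates at $z$, which preserve distances from $z$. The Delaunay complex is the nerve of the Riemannian Voronoi diagram.

**Theorem 2.** *Let $M$ be a smooth parallelizable Riemannian $d$-manifold without boundary. Let $K\subset M$ be compact and $h:M\to(0,\infty)$ continuous. For all sufficiently small $t>0$, there is a finite set $P_t\subset M$ that is $(cd^{-5},cd^{-5/2})$-regular at every $z\in K$ on scale $th(z)$.*

*Thus the Delaunay $d$-simplices with circumcenters in $K$ have aspect ratio at most $Cd^3$ and protection at least $cd^{-6}$. If $K=M$, the Delaunay complex of $P_t$ is homeomorphic to $M$.*

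The threshold for $t$ depends on $M$, $K$ and $h$, and we do not bound it. The shape constants depend on none of them.

The walls can be given arbitrarily small volume, so almost all of the point set is nearly a cubic grid. This makes it a good quantizer. For a density $f$, define the population $k$-means cost and its optimum by

$$W(P)=\int\operatorname{dist}(x,P)^2f(x)\,dx,\qquad W_k^*=\inf_{|P|\le k}W(P).$$

**Theorem 3.** *Let $f$ be a compactly supported probability density on $\mathbb R^d$. For all $k\ge k_0(f)$, there is a set $P$ of at most $k$ points with*

$$W(P)\le1.43\,W_k^*,$$

*whose Delaunay cells cover the support of $f$. Every full-dimensional cell meeting the support is a simplex with aspect ratio at most $Cd^3$ and protection at least $cd^{-6}$.*

The density may have any number of modes and jumps.

## 6. Conclusions

Hierarchical crystallization learning rests on the expectation that representative points can follow the data without generating sharp simplices. We have shown that this is possible in every dimension with only a polynomial loss in shape, provided that the spacing varies slowly or the number of representatives is large. The construction keeps all directions but one perfectly ordered at each location, so that exponentially many simplices are controlled at once.

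These results concern geometry and the cost of a query. They do not reduce the sample size needed for nonparametric regression. We have not determined the best exponents, and the optimal protection for graded triangulations lies between the orders $d^{-3}$ and $d^{-1}$. Whether Theorem 2 holds for manifolds that are not parallelizable also remains open.

## Appendix A. Proofs of Lemma 1 and Proposition 1

**Proof of Lemma 1.** Let $\beta$ be the bound on the displacements. The squared norm of a moved site changes by at most $9\sqrt d\,\beta\le\tau/4$. Hence the new minimum squared norm is at most $\operatorname{dist}(0,P)^2+\tau/4\le4d$.

A new site whose squared norm is within $\tau/2$ of this minimum has norm less than $3\sqrt d$. It is therefore a moved site, and its original belongs to $\operatorname{Near}(0)$. There are at most $d+1$ such originals. Thus (1) holds for the moved sites with constant $\theta-(d+1)\beta\ge\theta/2$. ∎

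**Proof of Proposition 1.** Let $F$ be the piecewise affine interpolant of $\|x\|^2$. On a simplex with circumcenter $z$ and circumradius $R$,

$$F(x)=\|x\|^2+R^2-\|x-z\|^2.$$

Hence $F-\|x\|^2$ is bounded.

Let $S,S'$ share a facet and have circumradii $R\ge R'$. Their altitudes $\ell,\ell'$ over this facet are at most $2R$. The affine piece of $F$ on $S'$ minus the piece on $S$ vanishes on the facet. At the opposite vertex $p'$ of $S'$ it equals $\|p'-z\|^2-R^2\ge2\gamma R^2$, where $z$ is the circumcenter of $S$. The normal derivative of $F$ therefore jumps by at least $\gamma R\ge\gamma(\ell+\ell')/4$.

It follows that the distributional Laplacian of $F$ is a positive measure that gives this facet mass at least $\gamma d(\operatorname{vol}S+\operatorname{vol}S')/4$. Test it against $\phi(x/T)$, where $\phi\ge0$ is smooth, compactly supported and has integral one. Each simplex has $d+1$ facets and bounded diameter, so

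$$\frac{\gamma d(d+1)}4T^d-O(T^{d-1})\le2d\,T^d+O(T^{d-2}).$$

Let $T\to\infty$. ∎

## Appendix B. Proof of Lemma 2

Let $z=(y,v)$ have height $u$, and put $\tau=\delta\nu/4$. By (3), the squared distance from $z$ to the nearest site of line $n$ is

$$E(n)=|n-y|^2-\kappa(\Sigma n-\Sigma y)^2+(1-\varepsilon)\operatorname{dist}(u+\kappa\Sigma n,X_n)^2.$$

The last distance is at most $1+2\delta$. Choosing $|n_i-y_i|\le1$ for all $i$ gives $\min E\le d+0.01$, so $\operatorname{dist}(z,P)\le1.1\sqrt d$.

Write $E(n)=|n-y|^2+F(\Sigma n)+e(n)$, where

$$F(q)=\begin{cases}-\kappa(q-\Sigma y)^2+(1-\varepsilon)\operatorname{dist}(u+\kappa q,X)^2&\text{in type A},\\-\kappa(q-\Sigma y)^2&\text{in type B}.\end{cases}$$

In type A, $|e(n)|\le2\delta(2+2\delta)\le\varepsilon/40$. In type B, $|e(n)|\le\varepsilon/64$.

The function $\operatorname{dist}(x,X)^2-x^2$ is a minimum of affine functions, and $-\kappa+(1-\varepsilon)\kappa^2=-\varepsilon$. Also $\kappa\ge\varepsilon$. Therefore, in both types,

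$$F(q)+\varepsilon q^2\ \text{ is concave.}\tag{6}$$

Call a line *active* if it meets $\operatorname{Near}(z)$, that is, if $E(n)\le\min E+\tau$.

**Step 1. The active lines lie in one cell.** For active $n$ we have $0.98|n-y|^2\le d+0.02$, and so $|\Sigma n-\Sigma y|\le1.02d$. Changing $n_i$ by $g_i$ then changes $F(\Sigma n)+e(n)$ by at most

$$\kappa(4.08d+4)+4\kappa+\varepsilon/20<0.1.$$

If $|n_i-y_i|\ge3g_i/4$, a step of size $g_i$ toward $y_i$ lowers $|n-y|^2$ by at least $1/2$. This contradicts activity. Hence $|n_i-y_i|<3g_i/4$, and each coordinate takes at most two adjacent values on the active lines.

**Step 2. The active lines form a chain.** We use the standard uncrossing argument for submodular functions. Suppose that $n,n'$ are active and incomparable. Then $\alpha=\Sigma(n-n')_+$ and $\alpha'=\Sigma(n'-n)_+$ are both at least $1$.

Replace $n,n'$ by their coordinatewise minimum and maximum. The sum of the terms $|\cdot-y|^2$ is unchanged. With $q=\Sigma(n\wedge n')$, (6) gives

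$$F(q)+F(q+\alpha+\alpha')\le F(q+\alpha)+F(q+\alpha')-2\varepsilon\alpha\alpha'.$$

Consequently

$$E(n\wedge n')+E(n\vee n')\le2\min E+2\tau-2\varepsilon+\varepsilon/10<2\min E,$$

which is impossible.

**Step 3. At most one gap has both endpoints in $\operatorname{Near}(z)$.** By convexity, the points of $\operatorname{Near}(z)$ on a line are consecutive sites. If two consecutive ones have heights $u_1<u_2$, then

$$2(1-\varepsilon)(u_2-u_1)\Big|\frac{u_1+u_2}2-u\Big|\le\tau.$$

Since $u_2-u_1\ge\delta$, the height of their midpoint is within $\nu/4$ of $u$. It suffices to show that the midpoint heights of distinct gaps on active lines differ by at least $\nu$.

On a single line they differ by at least $\delta$. For active lines $n<n'$, put $q=\Sigma(n'-n)$.

- In type A, $1\le q\le2(d-1)$, so $\varepsilon\le\kappa q\le a/2$. Up to sign, the difference is within $4\delta$ of $\kappa q+a\mathbb Z$. Its absolute value is at least $\varepsilon-4\delta\ge\delta$.
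- In type B, $1\le q\le d-1$. Midpoint heights on line $n$ lie in $\nu(\Sigma n+d\mathbb Z)$, so the difference is a nonzero multiple of $\nu$.

**Step 4. Altitudes.** Let the active lines be $n_0<\dots<n_m$. By Step 1, the increments $n_j-n_{j-1}$ have disjoint supports. Choose a coordinate $i_j$ in the support of each. The heights of the points of $\operatorname{Near}(z)$ are within $1.01$ of $u$, so their vertical coordinates differ by at most $3$.

Fix $p\in\operatorname{Near}(z)$. We construct an affine function

$$\ell_p(y,v)=\text{const}+\omega v+\sum_{j=1}^m\omega_jy_{i_j}$$

equal to $1$ at $p$ and $0$ on the rest of $\operatorname{Near}(z)$. If a line carries two points, they determine $\omega$, with $|\omega|\le1/\delta$. Otherwise take $\omega=0$. The passage from line $n_{j-1}$ to line $n_j$ then determines $\omega_j$, with $|\omega_j|\le1+3/\delta\le4/\delta$.

Thus $|\nabla\ell_p|\le4\sqrt d/\delta$. If $\sum_{p'}b_{p'}=0$, then

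$$|b_p|=\Big|\sum_{p'}b_{p'}\ell_p(p')\Big|\le\frac{4\sqrt d}\delta\Big|\sum_{p'}b_{p'}p'\Big|\le\frac{5\sqrt d}\delta\Big\|\sum_{p'}b_{p'}p'\Big\|.$$

This is (1). ∎

## Appendix C. Proof of Theorem 1

Here $\delta=1/(20000d)$. Let $L_h\le10^{-6}d^{-5/2}$ be the Lipschitz constant of $h$.

**(i)** Fix $z$ and choose $r=dj+i$ with $\lambda(z)\in(r-\frac54,r-\frac14]$. Then

$$a_r\le h(z)\le2.2a_r.$$

On the ball $B$ of radius $10\sqrt d\,h(z)$ about $z$,

$$|\lambda(w)-\lambda(z)|\le15d^{3/2}L_h\le\delta/2.$$

For $w\in B$, it follows that $s(w)=1$ if its rank is below $r$, and $s(w)=0$ if its rank is above $r$. If its rank is $r$, then $s(w)$ is within $\delta$ of $s_0=[2(\lambda(z)-r+1)]_0^1$.

The sites generated in $B$ are thus indexed by a set between $\Lambda_{r-1}\cap B$ and $\Lambda_r\cap B$. Both lattices have density between $h(z)^{-d}/2$ and $3h(z)^{-d}$.

Distant points do not interfere. If $w$ has rank $r'$ and $s(w)<1$, then $\lambda(w)<r'$, and so $h(w)>a_{r'}$. Hence $\|p(w)-w\|\le h(w)$ in all cases. Since $h(w)\le h(z)+L_h\|w-z\|$, no $w\notin B$ generates a site within $8\sqrt d\,h(z)$ of $z$.

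Take $a_r$ as the unit and coordinate $i$ as vertical. Within distance $8\sqrt d\,h(z)$ of $z$, the set $P_h$ then coincides with a splitting pattern (4) with $a=1$. To define the pattern everywhere, use the value $s_0$ outside $B$. In particular, $P_h$ is locally finite.

Lemma 2 now gives $\operatorname{dist}(z,P_h)\le1.1\sqrt d\,h(z)$. It also shows that $P_h$ is $(\delta^2/20,\ \delta/(11\sqrt d))$-regular at $z$ on scale $h(z)$. The Delaunay cells therefore tile $\mathbb R^d$ and are simplices, and (2) gives the stated bounds.

**(ii)** Apply Lemma 1 at each $z$ on scale $h(z)$. It permits displacements of order $d^{-5/2}h(z)$. Sites within $4\sqrt d\,h(z)$ of $z$ have $h(p)\le2h(z)$. By the Lipschitz bound, the other sites stay outside the ball of radius $3\sqrt d\,h(z)$.

**(iii)** Consider a Delaunay simplex containing a point within $h(z)$ of $z$. Its circumradius is at most $1.1\sqrt d$ times the value of $h$ at its circumcenter. Its circumscribed ball therefore lies within $4\sqrt d\,h(z)$ of $z$, and it is a Delaunay simplex of the splitting pattern from (i).

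By Lemma 2, its vertices lie over a maximal chain in a cell of $G$. Two of them bound a gap, whose midpoint has the same height as the circumcenter. On each other line, the vertex is the site nearest to this height.

For a fixed maximal chain, call the simplex obtained in this way from any gap a *candidate*. Candidates have disjoint interiors. Indeed, let $x_j(u)$ be the vertical coordinate of the site nearest to height $u$ on line $n_j$. This is nondecreasing in $u$. Above a base point with barycentric weights $\omega_j$, the candidate with midpoint height $u$ occupies the interval

$$\Big[\sum_j\omega_jx_j(u-),\ \sum_j\omega_jx_j(u+)\Big].\tag{7}$$

Take the chain found in step 2 of Algorithm 1. Generic points close to $z$ in the prism over this chain lie in Delaunay simplices, and these are candidates. Hence some candidate contains $z$, and every candidate containing $z$ is Delaunay. By Step 4 of Appendix B, its vertical coordinates are within $3$ of $v$, so the algorithm examines it.

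The algorithm lists $O(1)$ sites on each line and forms $O(d)$ candidates. Each is tested through (7) in $O(d)$ operations. ∎

## Appendix D. Proof of Corollary 1

Let $\rho(x)$ be the distance from $x$ to its second nearest point of $\mathbb X$, the local feature size of Ruppert (1995). It is 1-Lipschitz. Put $h=\eta\rho$, where $\eta=c_0d^{-7/2}$ and $c_0$ is a small absolute constant.

For $x\in\mathbb X$, let $p_x$ be a nearest site of $P_h$, so that $\|p_x-x\|\le1.1\sqrt d\,\eta\rho(x)$. Define

$$V(w)=\sum_{x\in\mathbb X}\Big[2-\frac{4\|w-x\|}{\rho(x)}\Big]_0^1(x-p_x).$$

The summands vanish outside the disjoint open balls of radius $\rho(x)/2$ about the points $x$. Thus $V$ is $4.4\sqrt d\,\eta$-Lipschitz, and $\mathrm{id}+V$ is a homeomorphism taking $p_x$ to $x$. Set $P=(\mathrm{id}+V)P_h$.

Compare $P-z-V(z)$ with $P_h-z$. Sites within $4\sqrt d\,h(z)$ of the origin move by at most $18d\eta h(z)=18c_0d^{-5/2}h(z)$. The others stay outside radius $3\sqrt d\,h(z)$. Lemma 1 gives regularity at $z+V(z)$ on scale $h(z)$ for every $z$, and (2) gives the shape bounds.

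It remains to count vertices. Since $h(w)\le\eta(1+\|w\|)$, the vertices of simplices meeting the unit ball come from sites of $P_h$ of norm at most $3$. Let $\theta=cd^{-3/2}$ be the constant of Theorem 1. Apply (1) at the midpoint of a site $p$ and its nearest neighbor. Their distance is at least $\theta h(p)/2$, so the open balls of radius $\theta h(p)/4$ about the sites are disjoint.

If $v_d$ denotes the volume of the unit ball, the number of these sites is at most

$$\Big(\frac8{\theta\eta}\Big)^d\frac1{v_d}\int_{\|w\|\le4}\rho(w)^{-d}\,dw\le\Big(\frac8{\theta\eta}\Big)^dN\{1+d\log(10\Delta)\}.$$

Here we used $\rho(w)\ge\max\{\operatorname{dist}(w,\mathbb X),1/(2\Delta)\}$. ∎

## Appendix E. Proof of Theorem 2

Take $\varepsilon=(256d)^{-2}$, and choose $\sigma=2^{-m}\in[8d\varepsilon,16d\varepsilon)$. Then $4\sigma\le\sqrt\varepsilon/4$.

We use the following case of the holonomic approximation theorem (Eliashberg and Mishachev, 2002, Theorem 3.1.1).

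> Let $A\subset M$ be a compact polyhedron of positive codimension, and let $\alpha$ be a continuous $\mathbb R^d$-valued 1-form on $M$. For any prescribed accuracy, there are a diffeomorphism $H$ of $M$ and a smooth map $\Phi$ from a neighborhood of $H(A)$ to $\mathbb R^d$, such that $H$ is uniformly close to the identity and $D\Phi$ is uniformly close to $\alpha$.

**Step 1. Charts.** Since $M$ is parallelizable, there are linear isometries $I_x:T_xM\to(\mathbb R^d,\|\cdot\|)$ depending continuously on $x$. Put $\alpha_x=I_x/h(x)$.

Fix a small $\beta>0$. Call a smooth map $\Theta$ into $\mathbb R^d$ a *$\beta$-chart* if every row of $D\Theta_x\alpha_x^{-1}-I$ has norm at most $\beta$ throughout its domain. It need not be injective. Every point has a neighborhood with an injective $\beta$-chart. Taking each component from one of two $\beta$-charts gives another $\beta$-chart.

Choose a finite union $T$ of $d$-simplices of a smooth triangulation of $M$, with $K$ in its interior. Make the triangulation so fine that each simplex $S$ lies in the domain of an injective $\beta$-chart $\Psi^S$. Apply holonomic approximation to the $(d-1)$-skeleton, and replace $T$ by $H(T)$. The preceding properties persist, and there is now a *single* $\beta$-chart $\Phi$ on a neighborhood $U$ of the entire skeleton.

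Choose a continuous $\chi:T\to[0,d]$ that vanishes near the skeleton and for which $Z=\overline{\{\chi<d\}}$ lies in $U$. The volume of $Z$ can be made arbitrarily small. In a simplex $S$, put

$$\Theta^j=(\Psi^S_1,\dots,\Psi^S_j,\Phi_{j+1},\dots,\Phi_d),\qquad j=0,\dots,d.$$

Where $|\chi-j|\le0.1$, the sites are the points with $\Theta^j\in t\mathbb Z^d$. This rule is consistent across the skeleton because $\Theta^0=\Phi$.

**Step 2. Walls.** In $S$, consider the region where $\zeta=\chi-j+1\in[0,1]$. The maps $\Theta^{j-1}/t$ and $\Theta^j/t$ share $d-1$ components, so we write them as $(y,\varphi)$ and $(y,\psi)$. All sites will lie on the curves $y=n$, with $n\in\mathbb Z^{d-1}$. Along these curves $d\psi/d\varphi$ is within 1% of one, provided that $\beta$ is small.

We first define *$\varphi$-sites*. Put $\lambda=m[5\zeta-\frac12]_0^1$. Every point of a curve with $\varphi\in\mathbb Z$ is a $\varphi$-site. For a point $w$ with $\varphi(w)\in2^{-l}\mathbb Z\setminus2^{1-l}\mathbb Z$, where $1\le l\le m$, put $s=[2(\lambda(w)-l+1)]_0^1$. If $s2^{-l}\ge\delta$, place a $\varphi$-site on the same curve at

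$$\varphi=\varphi(w)-(1-s)2^{-l}.$$

The $\varphi$-sites have spacing $1$ for $\zeta\le0.1$ and spacing $\sigma$ for $\zeta\ge0.3$. Define *$\psi$-sites* in the same way, using $\psi$ and $1-\zeta$.

The sites of the wall are obtained as follows.

1. Keep the $\varphi$-sites with $\zeta\le1/2$.
2. Keep the $\psi$-sites with $\zeta\ge0.45$, except those at $\varphi$-distance less than $\sigma$, along their curve, from a kept $\varphi$-site.
3. Move every kept site with $\zeta\in[0.4,0.6]$ along its curve to a nearest point satisfying $\varphi-\kappa\Sigma n\in(\delta/d)(\Sigma n+2d\mathbb Z)$.

The last step changes $\varphi$ by at most $\delta$ and $\psi$ by at most $2\delta$. For small $t$, this defines a finite set $P_t$.

**Step 3. Local structure.** Fix $z\in K$ and consider the ball of radius $10\sqrt d\,th(z)$ about it. As $t\to0$, the oscillation of $\chi$ on this ball tends to zero, uniformly in $z$. We claim that, in one of the charts $\Theta^j/t$, the sites in this ball agree with a fibered set of type A or B.

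If $\chi(z)$ is within $0.05$ of an integer, the sites form a grid, which has type A. Otherwise $z$ lies in a wall, and there are three cases.

- **$\zeta(z)<0.42$.** Only $\varphi$-sites occur, and we use $(y,\varphi)$. If $\zeta(z)\le0.35$, at most one value of $l$ is in motion, exactly as in Appendix C. We obtain a splitting pattern with $a=2^{-l}\ge\sigma$, or the grid with vertical spacing $\sigma$. If $\zeta(z)>0.35$, each line is $\sigma\mathbb Z$ with its points moved by at most $2\delta$. All these sets have type A.
- **$\zeta(z)>0.55$.** Only $\psi$-sites occur, and none has been removed. The same argument applies in the chart $(y,\psi)$.
- **$0.42\le\zeta(z)\le0.55$.** We use $(y,\varphi)$. Before rounding, consecutive sites are at least $0.99\sigma$ apart. Also, every point of a curve is within $1.51\sigma$ of a kept site. For $\zeta<0.47$ a $\varphi$-site provides this. Otherwise the nearest $\psi$-site is either kept or within $\sigma$ of a kept site. All sites have been rounded, so the gaps lie in $[\delta,4\sigma]$ and the heights lie in the required progressions. This is type B.

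In each case the pattern extends to all of $\mathbb R^d$. For type A, use the unperturbed pattern outside the ball. For type B, use all points of the prescribed progressions there.

**Step 4. Regularity.** On the ball $\|x\|\le10\sqrt d$, consider

$$x\longmapsto\frac{\Theta^j(\exp_z(t\alpha_z^{-1}x))-\Theta^j(z)}t.$$

For small $t$, uniformly in $z\in K$, its derivative is within $2\sqrt d\,\beta$ of the identity. For small $\beta$, it is therefore injective, moves points by at most $20d\beta$, and has an image containing the ball of radius $9\sqrt d$.

The variable $x$ is a normal coordinate at $z$ on scale $th(z)$. Choose $\beta$ small enough for Lemma 1. Together with Lemma 2, this shows that $P_t$ is $(\delta^2/(8d),\ \delta/(10\sqrt d))$-regular at $z$ on that scale. Since $\delta$ is a constant multiple of $d^{-2}$, (2) gives the stated bounds.

**Step 5. The case $K=M$.** Fix $z_0$, and use normal coordinates at $z_0$ on scale $th(z_0)$, in a ball of radius $100\sqrt d$. All the limits below are uniform in $z_0$.

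As $t\to0$, the squared Riemannian distances to the sites approach the squared Euclidean distances in $C^1$. Let $x$ have norm at most $90\sqrt d$. By (1), for either metric, the differences of the squared distances to the sites of $\operatorname{Near}(x)$ define a submersion near $x$ with a uniformly bounded right inverse.

The values of these differences at $x$ in one metric are therefore attained in the other metric at a point $x+o(1)$. Sites outside $\operatorname{Near}(x)$ remain strictly farther away than the nearest ones. Thus the two metrics have the same sets of nearest sites. Near $z_0$, the Delaunay complex is consequently a Euclidean triangulation covering the ball of radius $80\sqrt d$.

Embed $M$ smoothly in a Euclidean space, and let $\pi$ be the nearest-point projection onto $M$. Map the point with barycentric coordinates $\omega_p$ to $\pi(\sum_p\omega_pp)$. This defines a continuous map $J$ from the complex to $M$.

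In the coordinates above, $J-\mathrm{id}\to0$ in $C^1$ on each simplex, because the altitudes are bounded below. Hence $J-\mathrm{id}$ is uniformly small and has a small Lipschitz constant on the ball of radius $80\sqrt d$. The point $z_0$ thus has exactly one preimage in this ball. It has none elsewhere, since a simplex whose image contains $z_0$ has its vertices within $5\sqrt d$ of $z_0$.

Therefore $J$ is a continuous bijection between compact Hausdorff spaces, and so a homeomorphism. ∎

## Appendix F. Proof of Theorem 3

Put $I(f)=(\int f^{d/(d+2)})^{(d+2)/d}$. Zador's theorem and the ball lower bound (Graf and Luschgy, 2000, Theorem 6.2 and Section 8) state that

$$k^{2/d}W_k^*\to Q_dI(f),\qquad Q_d\ge\frac d{d+2}v_d^{-2/d}.$$

The last expression is the second moment of a ball of unit volume. It is at least $d/(2\pi e)$, because the Gaussian distribution maximizes entropy for a given second moment.

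Let $K$ be the closed unit neighborhood of the support of $f$, and let $B$ be an open ball containing $K$. Fix $\eta>0$. By truncating $f^{-1/(d+2)}$ above and below and then mollifying, we obtain a continuous $h>0$ with

$$\Big(\int fh^2\Big)\Big(\int_Bh^{-d}\Big)^{2/d}\le(1+\eta)I(f).$$

Carry out the construction of Appendix E for $M=\mathbb R^d$, with $T\subset B$. Choose first $\beta$ and then $\operatorname{vol}(Z)$ sufficiently small.

**Number of sites.** Outside $Z$, the sites are the grids $(\Psi^S)^{-1}(t\mathbb Z^d)$. A unit coordinate cube has volume $(1-\varepsilon d)^{1/2}$. Inside $Z$, the sites are separated by at least a constant multiple of $\delta t\min_Th$. They therefore contribute at most a constant multiple of $\operatorname{vol}(Z)$ to $\limsup t^d|P_t|$, with a constant that does not depend on $Z$. Hence, for small $t$,

$$|P_t|\le(1+\eta)(1-\varepsilon d)^{-1/2}\,t^{-d}\int_Bh^{-d}.\tag{8}$$

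**Cost.** On $K$ we always have $\operatorname{dist}(x,P_t)^2\le4dt^2h(x)^2$. Points within $O(t)$ of $Z$ thus contribute at most $4d\int_Zfh^2$ to $\limsup t^{-2}W(P_t)$. This is arbitrarily small.

For any other $x$ in the support, rounding $\Psi^S(x)/t$ to $\mathbb Z^d$ gives a site. Its squared distance from $x$ is at most

$$(1+\eta/2)\,t^2h(x)^2\,\big\|\{\Psi^S(x)/t\}\big\|^2,$$

where $\{\cdot\}$ is the remainder in $[-\frac12,\frac12)^d$. The periodic function $\|\{\cdot\}\|^2$ has mean $d(1-\varepsilon)/12$. Changing variables in each simplex and averaging this periodic function gives

$$\limsup_{t\to0}t^{-2}W(P_t)\le(1+\eta)\frac d{12}\int fh^2.$$

Choose $t=t(k)$ so that the right side of (8) equals $k$. Then

$$\limsup_{k\to\infty}\frac{W(P_{t(k)})}{W_k^*}\le(1+\eta)^3(1-\varepsilon d)^{-1/d}\,\frac{\pi e}6.$$

Since $\pi e/6<1.424$ and $(1-\varepsilon d)^{-1/d}\le1+10^{-5}$, this is less than $1.43$ for small $\eta$.

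**Shape.** Every point of $K$ is within $O(t)$ of a site, so the support of $f$ lies in the convex hull of $P_t$ for small $t$. An empty ball that meets the support and has its center outside $K$ would contain an empty ball of radius $1/2$ centered in $K$. This is impossible for small $t$. Every full-dimensional Delaunay cell meeting the support therefore has its circumcenter in $K$, and Theorem 2 applies. ∎
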